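# Sharp Error Rates for the Laplace Approximation in Covariance Structure Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a spike and slab prior, the posterior probabilities of Gaussian covariance graphs are intractable, and Sung and Lee (2021) replace them by a Laplace approximation. Their theorem on its accuracy requires at least $p^6\log p=o(n)$, where $p$ is the dimension and $n$ the sample size. We show that the error is governed by the sum of squared degrees of the graph, and that $p$ may be far larger than $n$. If the true and candidate graphs have $s$ edges, the candidate nearly contains the truth and $s\log(np)=o(n)$, then the ratio of the exact to the approximate probability tends to one whenever $s\min(s,p)=o(n)$. This last condition cannot be weakened. We also treat corrected approximations of every order, show that their error rates are attained, and bound the total variation distance between the exact and approximate posteriors. When $p\asymp n^\beta$ with $\beta<1$, finitely many corrections suffice throughout the range $s\log p=o(n)$. The main tool is a Laplace expansion whose remainder depends on a Gaussian width instead of the dimension.

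## 1 Introduction

In a Gaussian covariance graph model, a missing edge means that two variables are marginally independent. Learning the graph therefore amounts to locating the zeros of the covariance matrix. Frequentist methods do this by thresholding (Bickel and Levina, 2008) or by penalizing the likelihood (Bien and Tibshirani, 2011). On the Bayesian side, Wang (2015) used a continuous spike and slab prior. Sung and Lee (2021) replaced its spike by a point mass and computed the resulting graph probabilities $\pi(Z\mid X)$ by a Laplace approximation $\pi^*(Z\mid X)$. Their main theorem states that $\pi(Z\mid X)/\pi^*(Z\mid X)\to1$ if
$$(p+\#Z)^4\,p\,(p+s_0)\log p=o(n),\tag{1}$$
where $\#Z$ is the number of edges of $Z$ and $s_0$ bounds the number of true edges.

Results of the same kind exist for precision matrices with $s$ edges. Banerjee and Ghosal (2015) require $(p+s)^5\log p=o(n)$, and Liu and Martin (2019) require roughly $(p+s)^3\log^3p=o(n)$. For sparse regression, Barber et al. (2015) bound the error uniformly over models.

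There is also a general theory for integrals of growing dimension $d$. Shun and McCullagh (1995) expanded the logarithm of the integral formally, and Ogden (2018) bounded the terms under summability conditions on the derivative arrays. Katsevich (2024) proved that $d^2=o(n)$ suffices for Laplace's formula. Closest to our work, Katsevich and Katsevich (2026) proved that $L-1$ correction terms leave an error of order $d^{L+1}/n^L$, which is sharp under their assumptions. Spokoiny (2022) and Katsevich and Spokoiny (2025) replace $d$ by an effective dimension, defined through quadratic forms, in bounds on the Gaussian approximation. In the present problem $d=p+\#Z$, so the theorem of Katsevich and Katsevich needs $(p+\#Z)^{L+1}=o(n^L)$. It also concerns a single integral, whereas $\pi$ and $\pi^*$ are normalized over all graphs.

In this paper we show that the role of $d$ is played by $\sqrt{\kappa(Z)}$, where $\kappa(Z)$ is the sum of the squared degrees of $Z$. There are three ingredients.

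1. We prove an expansion of every order in which $d$ is replaced by the squared Gaussian width of any norm that controls the higher derivatives. For the Gaussian likelihood, the Schatten 4-norm does so.
2. The errors due to isolated vertices cancel on normalization, much as errors cancel in the ratios of Tierney and Kadane (1986). This allows $p\gg n$, where the unnormalized approximation can be wrong by a diverging factor.
3. We show that both the exact and the approximate posteriors concentrate on graphs with $O(s_0)$ edges. No lower bound on the nonzero covariances is needed.

Section 2 gives the notation and the prior. Section 3 defines the approximations and states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Prior

### 2.1 Notations and Preliminaries

We identify a structure $Z$ with a set of edges on $\{1,\dots,p\}$. Let $d_i(Z)$ be the degree of vertex $i$, $A(Z)$ the set of non-isolated vertices, $t(Z)$ the number of triangles, and $\kappa(Z)=\sum_i d_i(Z)^2$. Then
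$$|A(Z)|\le2\#Z\le\kappa(Z)\le2\#Z\max_id_i(Z),\qquad \max_i d_i(Z)\le\min(\#Z,p),\qquad t(Z)\le\kappa(Z).\tag{2}$$

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Let $\mathcal M_Z$ be the space of symmetric matrices whose off-diagonal entries vanish outside $Z$. Let $\mathcal U(\tau)$ be the set of symmetric matrices with spectrum in $[1/\tau,\tau]$, and put $\mathcal U_Z(\tau)=\mathcal M_Z\cap\mathcal U(\tau)$.

We write $\ell=\log(np)$. The positive constants $c,C$ may change from line to line. They depend only on the order $L$ and on the constants in the assumptions.

### 2.2 Prior Setting

We observe $X=(X_1,\dots,X_n)$, drawn independently from $N_p(0,\Sigma_0)$. The prior is that of Sung and Lee (2021):
$$\pi(\Sigma)\propto\prod_{i<j}\{(1-q)\delta_0+qN(\sigma_{ij}\mid0,v^2)\}\prod_i\mathrm{Exp}(\sigma_{ii}\mid\lambda/2)\;1\{\Sigma\in\mathcal U(\tau)\}.$$
We also allow the structure to be confined to a nonrandom family $\mathcal F$, in which all degrees are at most $\bar d\ge1$. The original prior corresponds to the family of all structures, with $\bar d=p$.

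## 3 Posterior Computation

### 3.1 Posterior

Let $S=n^{-1}\sum_iX_iX_i^t=(s_{ij})$, and put
$$\varphi(\Sigma)=\log|\Sigma|+\operatorname{tr}(S\Sigma^{-1}),\qquad r_Z(\Sigma)=\varphi(\Sigma)+\frac1{nv^2}\sum_{\{i,j\}\in Z}\sigma_{ij}^2+\frac\lambda n\sum_i\sigma_{ii}.$$
With $\theta=q/\{(1-q)\sqrt{2\pi}\,v\}$, the posterior on $\mathcal F$ is
$$\pi(Z\mid X)\propto\theta^{\#Z}J(Z),\qquad J(Z)=\int_{\mathcal U_Z(\tau)}e^{-nr_Z(\Sigma)/2}\,d\Sigma,$$
where the integral is over the $p+\#Z$ free entries.

### 3.2 Laplace Approximation

Let $\Sigma_Z^*$ be a minimizer of $r_Z$ on $\mathcal U_Z(\tau)$, and let $H_Z$ be the Hessian there with respect to the free entries. The approximation of Sung and Lee is
$$\pi^*(Z\mid X)\propto\theta^{\#Z}J^*(Z),\qquad J^*(Z)=e^{-nr_Z(\Sigma_Z^*)/2}\Big(\frac{4\pi}n\Big)^{(p+\#Z)/2}|H_Z|^{-1/2}.\tag{3}$$

Since $r_Z$ is not convex, $H_Z$ need not be positive definite for a badly misspecified $Z$. To define (3) on all of $\mathcal F$, we replace each eigenvalue of $H_Z$ below a small number $h>0$ by $h$. Sung and Lee work at stationary points satisfying $\Sigma_Z^*\prec2S$. The next proposition shows that $h=n^{-2}$ leaves their formula unchanged there for large $n$.

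**Proposition 3.1.** *If $\|S\|_2\le2\tau$ and $\Sigma_Z^*$ is a stationary point of $r_Z$ with $\Sigma_Z^*\prec2S$, then $\lambda_{\min}(H_Z)\ge c/n$.*

The corrections use the classical coefficients of Shun and McCullagh (1995). Let $f$ be smooth near $0$, with positive definite Hessian $H$ at $0$. Put $W_k(x)=D^kf(0)[x,\dots,x]/k!$ and let $\xi\sim N(0,H^{-1})$. Define $b_j(f)$ by the identity of formal power series
$$\log E\exp\Big\{-\sum_{i\ge1}\epsilon^iW_{i+2}(\xi)\Big\}=\sum_{j\ge1}b_j(f)\epsilon^{2j}.\tag{4}$$
For instance, $b_1(f)=\frac12EW_3(\xi)^2-EW_4(\xi)$.

Write $b_j(Z)$ for the coefficients of $r_Z(\Sigma_Z^*+\cdot)$. For an integer $L\ge1$, set
$$\Psi_L(Z)=\sum_{j=1}^{L-1}\Big(\frac2n\Big)^j\{b_j(Z)-b_j(\emptyset)\},\qquad\pi_L^*(Z\mid X)\propto\theta^{\#Z}J^*(Z)e^{\Psi_L(Z)}.\tag{5}$$
We reset $\Psi_L(Z)$ to zero if the sum is undefined or exceeds $\#Z$ in absolute value. Note that $\pi_1^*=\pi^*$.

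These quantities factorize. For $A\supseteq A(Z)$, let a superscript $A$ mark an object computed from the variables in $A$ alone, and let $S_A$, $\Sigma_{0,A}$ denote principal submatrices. Over the connected components of $Z$, the domain is a product and $r_Z$ is a sum. At an isolated vertex the derivative of $r_Z$ is $\sigma^{-2}(\sigma+\lambda\sigma^2/n-s_{ii})$, so the minimizer there is unique. Hence
$$J(Z)=J^A(Z)\prod_{i\notin A}J^{\{i\}}(\emptyset),\qquad J^*(Z)=J^{*A}(Z)\prod_{i\notin A}J^{*\{i\}}(\emptyset),\tag{6}$$
and $b_j(Z)$ is the corresponding sum.

### 3.3 Error by Laplace Approximation

We make the following assumptions.

**(C1)** $\Sigma_0\in\mathcal U(\tau_0)$. Its structure $Z_0$ belongs to $\mathcal F$ and has at most $s_0$ edges, where $s_0\ge1$ and $s_0\ell=o(n)$.

**(C2)** $v>0$ and $1<\tau_0<\tau$ are constants, and $0<\lambda=O(1)$.

**(C3)** $q\le1/2$, and $(np)^{-a'}\le q\le\sqrt n\,p^{-2}(np)^{-a}$ for some constants $a,a'>0$.

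**(C4)** $0<h\le1/(2\tau^2)$, and either $h$ is constant or $p\log(1/h)=o(n)$.

Sung and Lee take $q\asymp\log p/p^2$. This satisfies (C3) when $p\asymp n^\beta$, for any $\beta>0$. The choice $q=p^{-3}$ satisfies (C3) for every $p\ge2$. When $\beta<1$, (C4) permits $h=n^{-2}$.

Let $m(Z)$ be the Frobenius distance from $\Sigma_0$ to $\mathcal M_Z$, so that $m(Z)=0$ when $Z\supseteq Z_0$. Define
$$\mathcal G=\{Z\in\mathcal F:\#Z\,\ell\le\delta^2n,\ m(Z)\le\delta\},\qquad\kappa_0=s_0\min(s_0,\bar d),\qquad\gamma_L(\kappa)=\frac{\kappa^{(L+1)/2}}{n^L}.$$

**Theorem 3.1.** *Assume (C1)–(C4) and fix $L\ge1$. There are constants $\delta,C>0$ such that, with probability tending to one, the following hold simultaneously for all $Z,Z'\in\mathcal G$:*
$$\Big|\log\frac{\pi(Z\mid X)}{\pi_L^*(Z\mid X)}\Big|\le C\gamma_L\big(\kappa(Z)+\kappa_0\big),\tag{7}$$
$$\Big|\log\frac{\pi(Z\mid X)}{\pi(Z'\mid X)}-\log\frac{\pi_L^*(Z\mid X)}{\pi_L^*(Z'\mid X)}\Big|\le C\gamma_L\big(\kappa(Z)+\kappa(Z')\big).\tag{8}$$
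*On the same event,*
$$\sum_{Z\in\mathcal F}|\pi(Z\mid X)-\pi_L^*(Z\mid X)|\le C\gamma_L(\kappa_0).\tag{9}$$

The proof is in Appendix A. The odds in (8) are the quantities used by a Metropolis–Hastings sampler on graphs.

The theorem of Sung and Lee does not mention $m(Z)$. However, its proof rests on the bound $\|\Sigma_Z^*-\Sigma_0\|_F=o_p(1)$ in their Lemma A.1, which can hold only if $m(Z)\to0$. So $\mathcal G$ contains every structure to which their argument applies.

**Corollary 3.1.** *Assume (C1)–(C4), and let $\mathcal F$ be the family of all structures.*

*(a) If $Z\in\mathcal G$ and $s=s_0+\#Z$ satisfies $s\min(s,p)=o(n)$, then $\pi(Z\mid X)/\pi^*(Z\mid X)\to1$ in probability.*

*(b) If $p\asymp n^\beta$ with $0<\beta<1$ and $L\ge(1+\beta)/(1-\beta)$, then $\pi(Z\mid X)/\pi_L^*(Z\mid X)\to1$ uniformly over $\mathcal G$, and the sum in (9) tends to zero, both in probability.*

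Part (a) follows from (2) and (7). For part (b), $\kappa(Z)+\kappa_0\le Cn^{1+\beta}/\ell$ on $\mathcal G$, and $(1+\beta)(L+1)\le2L$. In particular, $L=3$ works for every $\beta<1/2$ with no sparsity assumption, because then $p^2\ell=o(n)$.

The table compares the conditions for the uncorrected formula when $Z\supseteq Z_0$. The middle column concerns the single integral $J(Z)$.

| Setting | Condition (1) needs at least | Katsevich and Katsevich (2026) | Theorem 3.1 |
|---|---|---|---|
| $Z$ complete | $p^{10}\log p=o(n)$ | $p^4=o(n)$ | $p^3=o(n)$ |
| $\bar d$ bounded | $p^6\log p=o(n)$ | $p^2=o(n)$ | $p\log n=o(n)$ |
| $s\le p$ edges | $p^6\log p=o(n)$ | $p^2=o(n)$ | $s^2+s\log(np)=o(n)$ |

The normalizing constants in (7) and (9) are controlled by the next theorem, proved in Appendix B.

**Theorem 3.2.** *Assume (C1)–(C4) and fix $L\ge1$. There is a constant $M$ such that, with probability tending to one, both $\pi(\cdot\mid X)$ and $\pi_L^*(\cdot\mid X)$ give mass at least $1-n^{-L}$ to*
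$$\mathcal T=\{Z\in\mathcal F:\#Z\le Ms_0,\ m(Z)^2\le Ms_0\ell/n\}.$$

### 3.4 Sharpness of the Error Rate

The dependence on $\kappa(Z)$ in (7) cannot be improved at any order.

**Theorem 3.3.** *Assume (C1)–(C4) with $\Sigma_0=I_p$ and $s_0=1$. Let $Z=Z_n\in\mathcal F$ satisfy $\#Z\,\ell=o(n)$.*

*(a) We have*
$$\log\frac{\pi(Z\mid X)}{\pi^*(Z\mid X)}=\{1+o_p(1)\}\frac{\kappa(Z)+8t(Z)+21\#Z}{4n}+O_p(n^{-1}).$$
*Hence the ratio tends to one in probability if and only if $\kappa(Z)=o(n)$.*

*(b) If $Z$ is a star with $k\to\infty$ edges, then for every fixed $L$,*
$$\log\frac{\pi(Z\mid X)}{\pi_L^*(Z\mid X)}=\{1+o_p(1)\}\frac{k^{L+1}}{2L(L+1)n^L}.$$

*(c) For the empty graph, $\log\{J(\emptyset)/J^*(\emptyset)\}=\{1+o_p(1)\}\,13p/(6n)$.*

For each $s\le\binom p2$, some structure with at most $s$ edges has $\kappa(Z)\ge s\min(s,p-1)/2$. Take a star if $s<p$, and otherwise join $\lfloor s/(p-1)\rfloor$ vertices to all the others. By part (a), the condition of Corollary 3.1(a) is therefore the best possible in terms of the number of edges. Part (c) shows that, for $p\gtrsim n$, the accuracy of $\pi^*$ depends on cancellation between structures.

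## 4 Discussion

Condition (1) can be replaced by a sharp condition on the graph, and corrections of fixed order extend the approximation well beyond it. For $p\asymp n^\beta$ with $\beta<1$, they cover the whole range $(p+s_0)\log p=o(n)$ in which Sung and Lee state posterior contraction.

Three limits should be noted. The lower bounds concern the ratio at a given structure, and we do not claim that the term $\kappa_0$ in (7) and (9) is optimal. Outside $\mathcal G$ we prove only that both posteriors have negligible mass. Finally, the cost of evaluating $b_j(Z)$ grows quickly with $j$, and we have not studied the corrections numerically.

## Appendix A. Proof of Theorem 3.1

Let $V$ be a Euclidean space of dimension $d\ge1$ with norm $|\cdot|$, and let $G$ be a standard Gaussian vector in $V$. Let $\|\cdot\|$ be a second norm with $\|y\|\le|y|$, and put $w=\max(1,E\|G\|)$. Gaussian concentration gives $E\|G\|^m\le C_mw^m$.

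**Lemma A.1.** *Let $K\ge1$, and let $f$ be measurable on a Borel set $\Theta\supseteq\{|y|\le1/K\}$ and smooth on this ball. Suppose that $f(0)=0$, that $H=D^2f(0)\preceq KI$, and that $f(y)\ge|y|^2/K$ on $\Theta$. Suppose also that, on the ball,*
$$\begin{aligned}|D^3f(y)[u_1,u_2,u_3]|&\le K|u_1|\,\|u_2\|\,\|u_3\|,\\ |D^kf(y)[u_1,\dots,u_k]|&\le K\|u_1\|\cdots\|u_k\|\qquad(4\le k\le2L+2).\end{aligned}\tag{A.1}$$
*Then there are $c_0,C>0$, depending only on $K$ and $L$, such that $|b_j(f)|\le Cw^{2j+2}$ for $j<L$ and, whenever $d\le c_0N$,*
$$\Big|\log\Big\{\Big(\frac N{2\pi}\Big)^{d/2}|H|^{1/2}\int_\Theta e^{-Nf}\Big\}-\sum_{j=1}^{L-1}\frac{b_j(f)}{N^j}\Big|\le C\frac{w^{2L+2}}{N^L}.\tag{A.2}$$

With $\|\cdot\|=|\cdot|$, this recovers the rate $d^{L+1}/N^L$ of Katsevich and Katsevich (2026), who argue by polynomial changes of variables. We instead iterate Stein's equation, a device used by Barbour (1986) for expansions in the central limit theorem. Pairing a Hilbert norm with a weaker norm is familiar from Laplace's method on path space (Ben Arous, 1988).

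**Proof.** The growth condition gives $\nabla f(0)=0$ and $H\succeq(2/K)I$. Substitute $y=H^{-1/2}y'$ and use $\|(2/K)^{1/2}H^{-1/2}y'\|$ as the second norm. This norm is at most $|y'|$. Its Gaussian mean is at most $w$ by Jensen's inequality, because $(2/K)H^{-1}\preceq I$. We use $w$ only as an upper bound, so after enlarging $K$ we may assume that $H=I$.

*Step 1: truncation.* Put $W(y)=f(y)-|y|^2/2$. By (A.1), $|W(y)|\le C|y|^3$ and $|\nabla W(y)|\le C\|y\|^2$ on the ball. Let $\chi$ be smooth, with $0\le\chi\le1$ and $|\nabla\chi|\le2/\rho$, equal to one for $|y|\le\rho$ and to zero for $|y|\ge2\rho$. For $0<\epsilon\le N^{-1/2}$, set
$$U_\epsilon(x)=\epsilon^{-2}(\chi W)(\epsilon x),\qquad F(\epsilon)=\log Ee^{-U_\epsilon(G)},\qquad B_\epsilon=\{|x|\le\rho/\epsilon\}.$$
If the constant $\rho$ is small enough, then
$$|U_\epsilon|\le\tfrac14|x|^2,\quad|\nabla U_\epsilon|\le|x|,\quad|\partial_\epsilon U_\epsilon|\le2|x|^2/\epsilon\ \text{ on }V,\qquad|\nabla U_\epsilon|\le\tfrac12\|x\|\ \text{ on }B_\epsilon.\tag{A.3}$$

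Let $\mu_\epsilon$ be the probability measure with density proportional to $e^{-|x|^2/2-U_\epsilon(x)}$, and write $E_\epsilon$ for its expectation. By (A.3), $e^{F(\epsilon)}\ge(3/2)^{-d/2}$, so this density is at most $C^de^{-|x|^2/4}$. Hence $E_\epsilon e^{|x|^2/8}\le C^d$. Since $d\le c_0\epsilon^{-2}$, a small enough $c_0$ gives, for every $m$,
$$E_\epsilon\big[(1+|x|)^m1_{B_\epsilon^c}\big]\le C_mC^de^{-\rho^2/(16\epsilon^2)}\le C_me^{-c/\epsilon^2}.\tag{A.4}$$

Let $\mathcal J$ be the expression in braces in (A.2). With $\epsilon=N^{-1/2}$, the region $|y|\le\rho$ contributes $e^{F(\epsilon)}\mu_\epsilon(B_\epsilon)$ to $\mathcal J$. By the growth condition, the rest contributes at most $C^de^{-N\rho^2/(2K)}$. After decreasing $c_0$,
$$|\log\mathcal J-F(N^{-1/2})|\le Ce^{-cN}.\tag{A.5}$$

*Step 2: moments.* Start the Langevin diffusion $dx_t=-\{x_t+\nabla U_\epsilon(x_t)\}dt+\sqrt2\,d\mathsf W_t$, with $\mathsf W$ a Brownian motion, from its invariant law $\mu_\epsilon$. Then
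$$x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,G_t-\int_0^te^{u-t}\nabla U_\epsilon(x_u)\,du,$$
where $G_t$ is standard Gaussian. Apply Minkowski's inequality and let $t\to\infty$. By (A.3) and (A.4),
$$(E_\epsilon\|x\|^m)^{1/m}\le C_mw+(E_\epsilon|\nabla U_\epsilon|^m)^{1/m}\le C_mw+\tfrac12(E_\epsilon\|x\|^m)^{1/m}+C_m.$$
The left side is finite, so
$$E_\epsilon\|x\|^m\le C_mw^m.\tag{A.6}$$

*Step 3: expectations of polynomials.* Say that a polynomial $P$ has *weight* $k\ge1$ if its degree is at most $k$, if $|EP(G)|\le Cw^k$, and if
$$|D^jP(x)|_{\rm op}\le C(w+\|x\|)^{k-j}\qquad(1\le j\le k).\tag{A.7}$$
Here operator norms are Euclidean. By (A.1) and $EW_3(G)=0$, the Taylor term $W_k$ has weight $k$ for $3\le k\le2L+2$.

Define the polynomial vector field $\Gamma P(x)=\int_0^1E\nabla P(tx+\sqrt{1-t^2}\,G)\,dt$. It solves Stein's equation $\langle x,\Gamma P\rangle-\operatorname{div}\Gamma P=P-EP(G)$. Integration by parts under $\mu_\epsilon$ therefore gives
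$$E_\epsilon P=EP(G)-E_\epsilon\langle\nabla U_\epsilon,\Gamma P\rangle.\tag{A.8}$$

If $P$ has weight $k$, then $\Gamma P$ has degree at most $k-1$, and $|D^j\Gamma P(x)|_{\rm op}\le C(w+\|x\|)^{k-1-j}$ for $0\le j\le k-1$. For $1\le i\le2L$, put $T_iP=\langle\nabla W_{i+2},\Gamma P\rangle$. By Leibniz's rule, $T_iP$ satisfies (A.7) with $k+i$ in place of $k$, including the case $j=0$. So $T_iP$ has weight $k+i$.

Define $a_0(P)=EP(G)$ and $a_j(P)=-\sum_{i=1}^ja_{j-i}(T_iP)$. By induction, $|a_j(P)|\le Cw^{k+j}$. We claim that, for $1\le m\le2L$,
$$\Big|E_\epsilon P-\sum_{j<m}a_j(P)\epsilon^j\Big|\le C\epsilon^mw^{k+m}.\tag{A.9}$$
On $B_\epsilon$, Taylor's theorem and (A.1) give
$$\Big|\nabla U_\epsilon(x)-\sum_{i=1}^{m-1}\epsilon^i\nabla W_{i+2}(x)\Big|\le C\epsilon^m\|x\|^{m+1}.$$
Insert this into (A.8). Use (A.6) on $B_\epsilon$, and (A.3) and (A.4) on its complement. The result is
$$E_\epsilon P=EP(G)-\sum_{i=1}^{m-1}\epsilon^iE_\epsilon T_iP+O(\epsilon^mw^{k+m}).$$
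For $m=1$ this is (A.9). For larger $m$, apply the induction hypothesis at order $m-i$ to $T_iP$. Each resulting error is $O(\epsilon^i\epsilon^{m-i}w^{(k+i)+(m-i)})$, which proves (A.9).

*Step 4: integration in $\epsilon$.* We have $F'(\epsilon)=-E_\epsilon\partial_\epsilon U_\epsilon$, and $F(0+)=0$ by dominated convergence. On $B_\epsilon$, with $y=\epsilon x$,
$$\partial_\epsilon U_\epsilon(x)=\epsilon^{-3}\{\langle y,\nabla W(y)\rangle-2W(y)\}=\sum_{i=1}^{2L-1}i\epsilon^{i-1}W_{i+2}(x)+O(\epsilon^{2L-1}\|x\|^{2L+2}).$$
Take expectations using (A.3), (A.4) and (A.6). Apply (A.9) to $W_{i+2}$ with $m=2L-i$, and integrate from $0$ to $\epsilon$. This gives
$$F(\epsilon)=\sum_{j=1}^{2L-1}e_j\epsilon^j+O(\epsilon^{2L}w^{2L+2}),\qquad|e_j|\le Cw^{j+2},$$
where the $e_j$ do not depend on $\epsilon$ or $N$.

For fixed $f$ and $N\to\infty$, the classical Laplace expansion reads $\log\mathcal J\sim\sum_jb_j(f)N^{-j}$. By (A.5) and the uniqueness of asymptotic expansions, $e_{2j}=b_j(f)$ and the odd coefficients vanish. Together with (A.5), this proves the lemma. ∎

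Call $(A,Z)$ a *block* if either $Z\ne\emptyset$ and $A=A(Z)$, or $Z=\emptyset$ and $A$ is a single vertex. Put $\eta=\min\{(1/\tau_0-1/\tau)/2,\ 1/(8\tau^5)\}$.

**Lemma A.2.** *Let $(A,Z)$ be a block, and write $\Sigma^*=\Sigma_Z^{*A}$. Suppose that $\|S_A-\Sigma_{0,A}\|_2\le\eta$ and $\|\Sigma^*-\Sigma_{0,A}\|_2\le\eta$. Then $H_Z^A\succeq hI$. Moreover, $f(y)=r_Z^A(\Sigma^*+y)-r_Z^A(\Sigma^*)$ satisfies the hypotheses of Lemma A.1 on $\Theta=\mathcal U_Z^A(\tau)-\Sigma^*$, with $K\le C$ and $w^4\le6\max\{\kappa(Z),1\}$.*

**Proof.** Take $V=\mathcal M_Z^A$, with $|y|=\|y\|_F$ and $\|y\|=(\operatorname{tr}y^4)^{1/4}$. The set $\Theta$ is convex and contains the ball of radius $\eta$, so $\nabla f(0)=0$.

For $y\in\Theta$, write $\Sigma=\Sigma^*+y$, $\Omega=\Sigma^{-1}$, $\Omega^*=(\Sigma^*)^{-1}$ and $D_*=\Sigma^*-S_A$. The gradient of $\varphi^A$ is $\Omega(\Sigma-S_A)\Omega$, and the penalty is convex. Hence
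$$\langle\nabla f(y),y\rangle\ge\operatorname{tr}(\Omega y\Omega y)+\operatorname{tr}\{(\Omega D_*\Omega-\Omega^*D_*\Omega^*)y\}\ge(\tau^{-2}-4\tau^3\eta)|y|^2\ge\frac{|y|^2}{2\tau^2}.$$
Here we used $\|D_*\|_2\le2\eta$ and $|\Omega-\Omega^*|\le\tau^2|y|$. It follows that $f(y)\ge|y|^2/(4\tau^2)$ on $\Theta$, and that $D^2f(0)[y,y]\ge|y|^2/(2\tau^2)$. Since $|y|^2$ is at least the sum of squares of the free entries, $H_Z^A\succeq hI$.

For $k\ge2$, $D^k\varphi^A(\Sigma)[u_1,\dots,u_k]$ is a linear combination, with coefficients depending only on $k$, of the traces
$$\operatorname{tr}(\Omega u_{i_1}\cdots\Omega u_{i_k}),\qquad\operatorname{tr}(\Omega S_A\Omega u_{i_1}\Omega u_{i_2}\cdots\Omega u_{i_k}),\tag{A.10}$$
taken over permutations $(i_1,\dots,i_k)$. The penalty is quadratic with bounded Hessian. Hölder's inequality for Schatten norms now gives the upper bound on $H$, using exponents $(2,2)$. It gives (A.1) using exponents $(2,4,4)$ and $(4,4,4,4,\infty,\dots,\infty)$.

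The free entries of $G$ are independent, with variance $1$ on the diagonal and $1/2$ on the edges. Wick's formula gives
$$E\operatorname{tr}G^4=2\sum_{i\in A}\Big(1+\frac{d_i(Z)}2\Big)^2+|A|+\frac{\#Z}2=3|A|+\frac92\#Z+\frac12\kappa(Z).\tag{A.11}$$
By (2), this is at most $6\max\{\kappa(Z),1\}$. ∎

The next lemma is proved in Appendix C.

**Lemma A.3.** *Assume (C1)–(C3), and let $\delta$ be small enough. With probability tending to one, every block $(A,Z)$ with $\emptyset\neq Z\in\mathcal G$ satisfies*
$$\|S_A-\Sigma_{0,A}\|_2+\|\Sigma_Z^{*A}-\Sigma_{0,A}\|_2\le C\big\{\sqrt{(\#Z+s_0)\ell/n}+m(Z)\big\},$$
*where $C$ does not depend on $\delta$. On the same event, the left side is at most $C\sqrt{\ell/n}$ for every single-vertex block.*

**Proof of Theorem 3.1.** Work on the events of Lemma A.3 and Theorem 3.2. For small $\delta$ and large $n$, Lemma A.2 applies to all the blocks in Lemma A.3. Their dimensions are $O(n/\ell)$, so Lemma A.1 applies with $N=n/2$. The ratio $J^A/J^{*A}$ and the coefficients (4) are unchanged by the linear map from free entries to orthonormal coordinates.

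Define
$$R(Z)=\log\frac{J(Z)}{J^*(Z)}-\log\frac{J(\emptyset)}{J^*(\emptyset)}.$$
By (6), the vertices outside $A(Z)$ cancel in $R(Z)$ and in $b_j(Z)-b_j(\emptyset)$. Both quantities vanish for $Z=\emptyset$. Otherwise there remain the block $(A(Z),Z)$ and $|A(Z)|\le\kappa(Z)$ single-vertex blocks. Thus, for $Z\in\mathcal G$ and $j<L$,
$$|b_j(Z)-b_j(\emptyset)|\le C\kappa(Z)^{(j+1)/2}\le C(\#Z)^{j+1}.$$
The sum in (5) is then at most $C(\#Z)^2/n\le\#Z$ in absolute value, so it is not reset. Now (A.2) gives
$$|R(Z)-\Psi_L(Z)|\le C\gamma_L(\kappa(Z))\qquad(Z\in\mathcal G).\tag{A.12}$$

By the definitions, there is a random variable $\zeta$, not depending on $Z$, such that
$$\log\frac{\pi(Z\mid X)}{\pi_L^*(Z\mid X)}=R(Z)-\Psi_L(Z)+\zeta.\tag{A.13}$$
Together with (A.12), this proves (8).

For large $n$ we have $\mathcal T\subseteq\mathcal G$, and (2) gives $\kappa(Z)\le C\kappa_0$ on $\mathcal T$. Summing the probabilities in (A.13) over $\mathcal T$ yields
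$$\Big|\zeta-\log\frac{\pi(\mathcal T\mid X)}{\pi_L^*(\mathcal T\mid X)}\Big|\le C\gamma_L(\kappa_0).$$
By Theorem 3.2 and $n^{-L}\le\gamma_L(\kappa_0)$, we get $|\zeta|\le C\gamma_L(\kappa_0)$. This proves (7).

Finally, the sum in (9) equals $2\sum_Z(\pi-\pi_L^*)_+$. Since $1-e^{-x}\le x$, it is at most $2\pi(\mathcal T^c\mid X)+2\max_{\mathcal T}|\log(\pi/\pi_L^*)|\le C\gamma_L(\kappa_0)$. ∎

## Appendix B. Proof of Theorem 3.2

For $j\le n$, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=2\sqrt{j\ell}$ and sum over the at most $p^j$ sets of size $j$. This shows that the event
$$\mathcal E=\big\{\|S_A-\Sigma_{0,A}\|_2\le C\sqrt{|A|\ell/n}\ \text{ for all }A\text{ with }|A|\ell\le n\big\}$$
has probability tending to one. On $\mathcal E$, $\max_is_{ii}\le C$.

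For a structure $Z$, we now write $k=\#Z$ and $A=A(Z\cup Z_0)$, so that $|A|\le2(k+s_0)$. Let
$$\Lambda(\Sigma)=\exp\big[-\tfrac n2\{\varphi^A(\Sigma)-\varphi^A(\Sigma_{0,A})\}\big]$$
be the likelihood ratio of the variables in $A$. When $A$ is empty, this ratio and the integrals below equal one.

Let $\Delta\in\mathcal M_Z^A$ be uniform on the box with half-widths $n^{-1/2}$ on the diagonal and $(nk)^{-1/2}$ on the edges. The box has volume $(2/\sqrt n)^{|A|+k}k^{-k/2}$, with $0^0=1$, and $\|\Delta\|_2\le3/\sqrt n$. For $\Sigma\in\mathcal U_Z^A(\tau)$ and $\Omega=\Sigma^{-1}$,
$$(\Sigma+\Delta)^{-1}=\Omega-\Omega\Delta\Omega+\Omega\Delta(\Sigma+\Delta)^{-1}\Delta\Omega.$$
The middle term has mean zero, and the last has spectral norm at most $C/n$. The log determinant is concave, and $\operatorname{tr}S_A\le C|A|$ on $\mathcal E$. Therefore, on $\mathcal E$,
$$E_\Delta\log\Lambda(\Sigma+\Delta)\ge\log\Lambda(\Sigma)-C|A|.\tag{B.1}$$

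The next lemma uses a fractional power of the likelihood, in the spirit of Walker and Hjort (2001).

**Lemma B.1.** *There is a constant $c_1>0$ for which the following holds. Put*
$$M_Z=\sup_{\Sigma\in\mathcal U_Z^A(\tau)}\Lambda(\Sigma)\exp(c_1n\|\Sigma-\Sigma_{0,A}\|_F^2).$$
*With probability tending to one, $\sum_{\#Z=k}M_Z\le p^{2k}e^{a(k+s_0)\ell/2}$ for all $k\ge0$.*

**Proof.** Fix $\alpha\in(1/2,1)$ with $2/\alpha\le2+a/8$. For $\Sigma\in\mathcal U_Z^A(2\tau)$, the eigenvalues $\nu_i$ of $\Sigma_{0,A}^{1/2}\Sigma^{-1}\Sigma_{0,A}^{1/2}$ lie in a fixed compact subset of $(0,\infty)$. By the strong concavity of the logarithm there,
$$E\Lambda(\Sigma)^\alpha=\prod_i\Big(\frac{\nu_i^\alpha}{1-\alpha+\alpha\nu_i}\Big)^{n/2}\le e^{-cn\sum_i(\nu_i-1)^2}\le e^{-2c_1n\|\Sigma-\Sigma_{0,A}\|_F^2}$$
for some $c_1>0$. Consequently,
$$Y_Z=\int_{\mathcal U_Z^A(2\tau)}\Lambda(\Sigma)^\alpha e^{c_1n\|\Sigma-\Sigma_{0,A}\|_F^2}\,d\Sigma\quad\text{satisfies}\quad EY_Z\le(C/\sqrt n)^{|A|+k}.$$

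Restrict this integral to the box centred at a point attaining $M_Z$. For large $n$ the box lies in $\mathcal U_Z^A(2\tau)$. Jensen's inequality, (B.1) and the convexity of the squared norm give, on $\mathcal E$,
$$Y_Z\ge(2/\sqrt n)^{|A|+k}k^{-k/2}e^{-C|A|}M_Z^\alpha.$$
So $E(1_{\mathcal E}M_Z^\alpha)\le C^{k+s_0}k^{k/2}$.

There are at most $p^{2k}/k!\le p^{2k}k^{-k/2}$ structures with $k$ edges. By Markov's inequality, $\sum_{\#Z=k}M_Z^\alpha\le p^{2k}e^{a(k+s_0)\ell/8}$ for all $k$, except on an event of probability at most
$$P(\mathcal E^c)+\sum_{k\ge0}(Ce^{-a\ell/8})^{k+s_0}\to0.$$
The lemma follows from $\sum M_Z\le(\sum M_Z^\alpha)^{1/\alpha}$ and the choice of $\alpha$. ∎

**Proof of Theorem 3.2.** Work on $\mathcal E$ and the event of Lemma B.1. Put $\Phi=\exp\{-n\varphi^A(\Sigma_{0,A})/2\}$.

*Upper bound at $Z$.* We claim that
$$\max\{J^A(Z),J^{*A}(Z)\}\le\Phi M_Z\,e^{-c_1nm(Z)^2/2}(C/\sqrt n)^{|A|+k}.\tag{B.2}$$
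For $J^A(Z)$, drop the nonnegative penalty, bound $\Lambda$ using $M_Z$, and integrate the Gaussian factor over $\mathcal M_Z^A$.

For $J^{*A}(Z)$, write $\Sigma=\Sigma_Z^{*A}$ and $\Omega=\Sigma^{-1}$. Since $\|\Sigma-\Sigma_{0,A}\|_F\ge m(Z)$, it suffices to show that the determinant, with small eigenvalues replaced by $h$, satisfies
$$|H_Z^A|^{-1/2}\le C^{|A|+k}\exp(c_1n\|\Sigma-\Sigma_{0,A}\|_F^2/2).\tag{B.3}$$
This is immediate if $h$ is constant. Otherwise $p=o(n)$ by (C4), and we may also work on the event $\|S-\Sigma_0\|_2\le1/(8\tau_0)$, whose probability tends to one.

Let $u_1,\dots,u_j$ be the eigenvectors of $\Sigma-\Sigma_{0,A}$ with eigenvalue above $1/(4\tau_0)$. Then $j\le16\tau_0^2\|\Sigma-\Sigma_{0,A}\|_F^2$. On their orthogonal complement, $2S_A-\Sigma\succeq I/(2\tau_0)$ as a quadratic form. The equations $y\Omega u_1=\dots=y\Omega u_j=0$ define a subspace of $\mathcal M_Z^A$ of codimension at most $jp$, on which
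$$D^2\varphi^A(\Sigma)[y,y]=\operatorname{tr}\{(2S_A-\Sigma)\Omega y\Omega y\Omega\}\ge c\|y\|_F^2.$$
So at most $jp$ eigenvalues of $H_Z^A$ are below $c$, and $|H_Z^A|^{-1/2}\le C^{|A|+k}h^{-jp/2}$. Since $p\log(1/h)=o(n)$, (B.3) follows.

*Lower bound at $Z_0$.* With the same set $A$ and $k_0=\#Z_0$, we have
$$\min\{J^A(Z_0),J^{*A}(Z_0)\}\ge\Phi\,(c/\sqrt n)^{|A|+k_0}e^{-s_0\ell}.\tag{B.4}$$
Indeed, the penalty is at most $C(|A|+k_0)/n$ on $\mathcal U_{Z_0}^A(\tau)$. For $J^A(Z_0)$, integrate over the box for $Z_0$ centred at $\Sigma_{0,A}$, which lies in the domain because $\tau_0<\tau$. Then use Jensen's inequality, the bound (B.1) for this box, and $k_0^{k_0/2}\le e^{s_0\ell}$.

For $J^{*A}(Z_0)$, the minimum of $r_{Z_0}^A$ is at most its value at $\Sigma_{0,A}$. The Hessian is block diagonal, with one block for $A(Z_0)$ and one for each other vertex. On $\mathcal E$, each block has norm at most $C$ by (A.10). This proves (B.4).

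*Summation.* Let $\nu$ be either $\pi(\cdot\mid X)$ or $\pi_L^*(\cdot\mid X)$. Combine (6), (B.2) and (B.4) with $|\Psi_L(Z)|+|\Psi_L(Z_0)|\le k+s_0$ and $ce^{-a'\ell}\le\theta\le Cq$. This gives
$$\nu(Z)\le\frac{\nu(Z)}{\nu(Z_0)}\le M_Z\,e^{-c_1nm(Z)^2/2}(Cq/\sqrt n)^ke^{Cs_0\ell}.$$
By (C3), $q/\sqrt n\le p^{-2}e^{-a\ell}$. Lemma B.1 then gives, for large $n$ and every $k$,
$$\sum_{Z\in\mathcal F:\,\#Z=k}\nu(Z)e^{c_1nm(Z)^2/2}\le e^{Cs_0\ell-ak\ell/4}.$$
Summing over $k$ yields $\nu(\mathcal T^c)\le2e^{Cs_0\ell}(e^{-aMs_0\ell/4}+e^{-c_1Ms_0\ell/2})$. For a large enough constant $M$, this is at most $n^{-L}$. ∎

## Appendix C. Proofs of auxiliary results

**Proof of Lemma A.3.** Let $\Omega_0=\Sigma_0^{-1}$. Each entry of $\Omega_0(S-\Sigma_0)\Omega_0$ has mean zero and variance at most $2\tau_0^2/n$. So, with probability tending to one,
$$\sum_{\{i,j\}\in Z_0}\{\Omega_0(S-\Sigma_0)\Omega_0\}_{ij}^2\le s_0\ell/n.\tag{C.1}$$
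Work on this event, on $\mathcal E$, and on the event of Lemma B.1. For a single vertex, the claim follows from $\mathcal E$ and the equation $\sigma+\lambda\sigma^2/n=s_{ii}$.

Now let $Z\in\mathcal G$, and use the notation of Appendix B, so that $A=A(Z\cup Z_0)$. For small $\delta$ and large $n$, $|A|\ell\le n$. Thus $\mathcal E$ gives the bound on $S_A$.

Let $\tilde\Sigma$ be the orthogonal projection of $\Sigma_{0,A}$ onto $\mathcal M_Z^A$. If $\delta\le\eta$, then $\tilde\Sigma\in\mathcal U_Z^A(\tau)$. The difference $\tilde\Sigma-\Sigma_{0,A}$ is supported on $Z_0$ and has Frobenius norm $m(Z)$. Because $A\supseteq A(Z_0)$, the gradient of $\varphi^A$ at $\Sigma_{0,A}$ is a principal submatrix of $-\Omega_0(S-\Sigma_0)\Omega_0$. Taylor's theorem and (C.1) give
$$\varphi^A(\tilde\Sigma)-\varphi^A(\Sigma_{0,A})\le m(Z)\sqrt{2s_0\ell/n}+Cm(Z)^2.$$

The penalty lies between $0$ and $C(k+s_0)/n$, and $\Sigma_Z^{*A}$ minimizes $r_Z^A$. Hence $-\log\Lambda(\Sigma_Z^{*A})\le C\{(k+s_0)\ell+nm(Z)^2\}$. By Lemma B.1,
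$$c_1n\|\Sigma_Z^{*A}-\Sigma_{0,A}\|_F^2\le\log M_Z-\log\Lambda(\Sigma_Z^{*A})\le C\{(k+s_0)\ell+nm(Z)^2\}.$$
Restricting the matrices to $A(Z)\subseteq A$ completes the proof. ∎

**Proof of Proposition 3.1.** Put $\Omega=(\Sigma_Z^*)^{-1}$ and $B=2\Omega S\Omega-\Omega\succ0$. Split $y\in\mathcal M_Z$ into its diagonal part $y^+$ and off-diagonal part $y^-$. The Hessian form is
$$H_Z[y,y]=Q(y)+\frac{\|y^-\|_F^2}{nv^2},\qquad Q(y)=\operatorname{tr}(By\Omega y),$$
and $0\le Q(y)\le C\|y\|_F^2$. Stationarity in $\sigma_{ii}$ gives $B_{ii}=\Omega_{ii}+2\lambda/n\ge1/\tau$. Therefore
$$\tau^{-2}\|y^+\|_F^2\le Q(y^+)\le2Q(y)+C\|y^-\|_F^2.$$
It follows that $\|y\|_F^2\le CnH_Z[y,y]$. ∎

## Appendix D. Proof of Theorem 3.3

Here $m(Z)=0$ and $\kappa_0=1$, and $Z\in\mathcal G$ for large $n$. For a block $(A,Z)$, we compare the function $f$ of Lemma A.2 with
$$f_Z^0(y)=\log|I+y|+\operatorname{tr}(I+y)^{-1}-|A|=\tfrac12\operatorname{tr}y^2-\tfrac23\operatorname{tr}y^3+\tfrac34\operatorname{tr}y^4-\cdots,\qquad y\in\mathcal M_Z^A.$$
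We write $f_\emptyset^0$ for the single-vertex version.

*Comparison of coefficients.* By Lemma A.3, there is a sequence $\eta_n\to0$, with $\eta_n\ge1/n$, such that $S_A$ and $\Sigma_Z^{*A}$ are within $\eta_n$ of $I$ in spectral norm. With probability tending to one, this holds for the block of $Z$ and for all single vertices. Replace the factors in (A.10) one at a time. In orthonormal coordinates this gives $\|H^{-1}-I\|_2\le C_1\eta_n$ for a constant $C_1$, and the tensors $D^kf(0)-D^kf_Z^0(0)$ satisfy (A.1) with constant $C_1\eta_n$.

By (4) and Wick's formula, $b_j$ is a polynomial in the arrays $H^{-1},D^3f(0),\dots,D^{2j+2}f(0)$, of degree bounded in terms of $j$. Move these arrays along the straight line that passes through $f_Z^0$ at $u=0$ and through $f$ at $u=2C_1\eta_n$. For each $u\in[0,1]$, the corresponding Taylor polynomial satisfies the hypotheses of Lemma A.1 with $L=j+1$ and a fixed $K$, taking $\Theta$ to be a small ball. So $|b_j|\le Cw^{2j+2}$ for $u\in[0,1]$. On $[0,1]$, the derivative of a polynomial of bounded degree is at most a constant times its supremum. Thus
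$$|b_j(f)-b_j(f_Z^0)|\le C\eta_nw^{2j+2}.\tag{D.1}$$

Now use (A.13) at order $L$, the bound $|\zeta|\le Cn^{-L}$, and (A.12) at order $L+1$. Since $\sqrt{\kappa(Z)}=o(n)$, (D.1) gives, for $Z\ne\emptyset$,
$$\log\frac{\pi(Z\mid X)}{\pi_L^*(Z\mid X)}=\Big(\frac2n\Big)^L\{b_L(f_Z^0)-|A(Z)|\,b_L(f_\emptyset^0)\}+o_p\{\gamma_L(\kappa(Z))\}+O_p(n^{-L}).\tag{D.2}$$
For $Z=\emptyset$ only the last term is present.

*Parts (a) and (c).* With $G=(g_{ij})$ as in Lemma A.2,
$$\operatorname{tr}G^3=\sum_{i\in A}(g_{ii}^3-3g_{ii})+3\sum_{i\in A}\Big(1+\frac{d_i(Z)}2\Big)g_{ii}+3\sum_{\{i,j\}\in Z}(g_{ii}+g_{jj})\Big(g_{ij}^2-\frac12\Big)+6\sum_{\text{triangles}}g_{ij}g_{jk}g_{ki}.$$
The summands are orthogonal, so
$$E(\operatorname{tr}G^3)^2=15|A|+27\#Z+\tfrac94\kappa(Z)+\tfrac92t(Z).$$
Combining this with (A.11),
$$b_1(f_Z^0)=\tfrac29E(\operatorname{tr}G^3)^2-\tfrac34E\operatorname{tr}G^4=\tfrac{13}{12}|A|+\tfrac{21}8\#Z+\tfrac18\kappa(Z)+t(Z).$$
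In particular, $b_1(f_\emptyset^0)=13/12$. Part (a) follows from (D.2) and (2). For part (c), apply Lemma A.1 with $L=2$ and (D.1) to each of the $p$ vertices, and sum.

*Part (b).* Label the centre of the star $0$ and the leaves $1,\dots,k$. For $\Sigma=I+y$, put $x_j=\sigma_{0j}/\sigma_{jj}$ and $\psi=\sigma_{00}-\sum_jx_j^2\sigma_{jj}$. The Jacobian is $\prod_j\sigma_{jj}$, and
$$f_Z^0+k+1=\sum_{j=1}^k\Big(\log\sigma_{jj}+\frac1{\sigma_{jj}}\Big)+\log\psi+\frac{1+|x|^2}\psi.$$
Integrating over the positive definite matrices in $\mathcal M_Z^A$ gives, for large $N$,
$$\int e^{-N(f_Z^0+k+1)}=\{N^{2-N}\Gamma(N-2)\}^k\Big(\frac\pi N\Big)^{k/2}N^{k/2+1-N}\,\Gamma\Big(N-\frac k2-1\Big).$$

Hold $k$ fixed and let $N\to\infty$. Comparing Stirling's series with the classical Laplace expansion gives
$$b_L(f_Z^0)=\frac{\mathsf B_{L+1}(k/2+2)+k\,\mathsf B_{L+1}(3)}{L(L+1)}=\frac{(k/2)^{L+1}}{L(L+1)}+O(k^L),$$
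where $\mathsf B_{L+1}$ is the Bernoulli polynomial. Since $\kappa(Z)=k^2+k$, substitution into (D.2) proves part (b). ∎

## References

Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *J. Multivariate Anal.* 136, 147–162.

Barber, R. F., Drton, M. and Tan, K. M. (2015). Laplace approximation in high-dimensional Bayesian regression. arXiv:1503.08337.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72, 289–303.

Ben Arous, G. (1988). Méthodes de Laplace et de la phase stationnaire sur l'espace de Wiener. *Stochastics* 25, 125–153.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Bien, J. and Tibshirani, R. J. (2011). Sparse estimation of a covariance matrix. *Biometrika* 98, 807–820.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

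Katsevich, Anya (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, Anya and Spokoiny, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

Liu, C. and Martin, R. (2019). An empirical G-Wishart prior for sparse high-dimensional Gaussian graphical models. arXiv:1912.03807.

Ogden, H. (2018). On the error in Laplace approximations of high-dimensional integrals. arXiv:1808.06341.

Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *J. R. Stat. Soc. B* 57, 749–760.

Spokoiny, V. (2022). Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038.

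Sung, B. and Lee, J. (2021). Covariance structure estimation with Laplace approximation. arXiv:2111.02637.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* 81, 82–86.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. B* 63, 811–821.

Wang, H. (2015). Scaling it up: stochastic search structure learning in graphical models. *Bayesian Anal.* 10, 351–377.
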